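# Limits of Doubly Robust Inference for Covariate-Specific Treatment Effects with High-dimensional Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Wu, Tan, Hu and Zhou (2021) obtained doubly robust confidence intervals for covariate-specific treatment effects (CSTEs) when the covariate $Z$ that defines the subpopulations is discrete. They asked what is possible for continuous $Z$, and how the answer depends on the number of knots when $Z$ is discretized. We determine the order of the minimax length of such intervals for a logistic propensity score model and a linear outcome model, with regressors that are products of $d$ auxiliary covariates and functions of $Z$. We assume bounded regressors, overlap, moment and eigenvalue conditions, a sparse calibrated propensity fit, and $d$ polynomially large relative to the sample size and the sparsity.

For fixed functions of $Z$, an algebraic closure condition decides the rate. It holds for discrete $Z$ with a saturated basis, and then no outcome sparsity is needed. It fails for the same specification with a continuous basis, and then the sparsity condition of Wu et al. is of the best possible order. For discretized $Z$ and smooth outcome coefficients, we find the numbers of knots that permit root-$n$ intervals.

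## 1 Introduction

The effect of a treatment often differs between subpopulations. Let $T\in\{0,1\}$ be a treatment, $(Y^0,Y^1)$ the potential outcomes, and $Z$ a low-dimensional covariate. The CSTE is $\tau(z)=E(Y^1-Y^0\mid Z=z)$. In observational studies it is identified by adjusting for a further covariate vector $V$, whose dimension $d$ may exceed the sample size $n$. The adjustment uses a propensity score (PS) model and an outcome regression (OR) model. An interval is *model-assisted* if it is valid whenever the PS model is correct, and *doubly robust* if it is valid whenever either model is correct.

Wu et al. (2021) studied this problem by the regularized calibrated estimation of Tan (2020a, 2020b). They assumed that the limits of the two fits have sparsities satisfying $(s_\gamma+s_\alpha)\log d=o(n^{1/2})$. Their intervals are doubly robust for discrete $Z$ and a linear OR model, and model-assisted for continuous $Z$. Baybutt and Navjeevan (2023) later obtained double robustness for continuous $Z$ under a similar condition, imposed on a separate pair of fits for each basis function. This might suggest that the distinction between discrete and continuous $Z$ belongs to one particular method.

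We show that the distinction holds for all methods, and appears exactly when the outcome sparsity condition is relaxed. Under the regularity and dimension conditions of Section 4.2, the minimax length of a doubly robust interval is of order

$$
n^{-1/2}+\frac{Ks_\gamma\log d}{n}+\kappa\,\min\Big(1,\frac{s_\alpha\log d}{n}\Big) \tag{1}
$$

in each of the three cases below. Here $K$ is the number of strata in the PS model, $s_\gamma$ is the sparsity per stratum, and $\kappa$ measures the confounding that calibration leaves uncontrolled.

- For discrete $Z$ with a saturated basis, $\kappa=0$. Root-$n$ intervals can exist with a completely dense OR model.
- For the regressors of Wu et al. with a continuous basis on a connected support, $\kappa=1$. Root-$n$ intervals exist if and only if $(s_\gamma+s_\alpha)\log d=O(n^{1/2})$. With a dense OR model, no estimator is uniformly consistent.
- For a scalar $Z$ cut into $K$ intervals, with PS coefficients that are polynomials of degree below $r$ on each, $\kappa=K^{-r}$. Here the OR coefficients range over a fixed smooth space containing the polynomials of degree $r$.

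Section 2 gives the setup and reviews related work. Section 3 describes an estimator and states the minimax rates. Section 4 explains the main construction and gives the general bounds. Section 5 discusses limitations, and the Appendix contains the proofs.

## 2 Background

### 2.1 Setup

We observe $n$ independent copies of $(Y,T,X)$, where $Y=TY^1+(1-T)Y^0$, $X=(Z,V)$ and $V\in[-1,1]^d$. Assume $T\perp Y^t\mid X$ for $t=0,1$. Write $\pi^*(X)=P(T=1\mid X)$, $m^*(X)=E(Y^1\mid X)$ and $V^\dagger=(1,V^\top)^\top$. The law $Q$ of $Z$ is fixed, and $\perp$ between functions of $Z$ means orthogonality in $L_2(Q)$. A sample average is denoted by $\tilde E$.

The target is $\mu^1(z_0)$ at a fixed $z_0$, where $\mu^1(z)=E(Y^1\mid Z=z)$. We impose the marginal structural model

$$
\mu^1\in\mathcal B=\operatorname{span}(\Phi^\dagger),\qquad \Phi^\dagger=(1,\Phi^\top)^\top, \tag{2}
$$

where $\Phi$ is a fixed bounded basis and $M=E(\Phi^\dagger\Phi^{\dagger\top})$ is nonsingular.

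Partition the range of $Z$ into strata $I_1,\dots,I_K$, allowing $K=1$. The working models are

$$
\pi(X;\gamma)=\{1+e^{-\gamma_k^\top f_k(X)}\}^{-1}\ \text{ for } Z\in I_k,\qquad f_k(X)=V^\dagger\otimes F_k(Z), \tag{3}
$$

$$
m(X;\alpha)=\alpha^\top g(X),\qquad g(X)=V^\dagger\otimes G(Z), \tag{4}
$$

where $G=(G_1,\dots,G_L)^\top$. Let $\mathcal F$ be the span of the components of all $F_k1_{I_k}$, and let $\mathcal G=\operatorname{span}(G)$. The doubly robust specification of Wu et al. has $K=1$, $\mathcal F=\mathcal B$ and $\mathcal G=\mathcal B\cdot\mathcal B$, the span of pairwise products.

Whether or not the models are correct, the calibrated target values $(\bar\gamma,\bar\alpha)$ solve

$$
E(\rho f_k\mid Z\in I_k)=0\ \text{ for all }k,\qquad E\{Tw(Y-\bar\alpha^\top g)g\}=0. \tag{5}
$$

Here $w=e^{-\bar\gamma_k^\top f_k}$ on $I_k$, and $\rho=T(1+w)-1$.

Let $\mathcal P$ be the class of laws with $Z\sim Q$ such that:

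1. model (2) and Assumption 2 of Section 4.2 hold;
2. each $\bar\gamma_k$ has at most $s_\gamma$ nonzero entries, and $\bar\alpha$ has at most $s_\alpha$;
3. at least one of models (3) and (4) is correct.

Let $\mathcal P_{\rm PS}$ be the subclass on which (3) is correct. The minimax length $\mathcal L_n(\mathcal P)$ is the infimum of $\sup_{P\in\mathcal P}E_P|\mathrm{CI}|$ over intervals that cover $\mu^1(z_0)$ with probability at least $0.95$ throughout $\mathcal P$. We abbreviate

$$
e_\gamma=Ks_\gamma\log d/n,\qquad e_\alpha=\min(1,s_\alpha\log d/n).
$$

### 2.2 Existing results

For CSTEs and related regression coefficients, Wu et al. (2021), Baybutt and Navjeevan (2023) and Tian, Wu and Tan (2024) give sufficient conditions in which both sparsities are of smaller order than $n^{1/2}/\log d$.

For average effects, one correct model of that sparsity suffices (Athey, Imbens and Wager, 2018; Wang and Shah, 2024), even if it is not known which model is correct (Liu, Wang and Wang, 2023). That sparse weights can compensate for a less sparse regression appears in Bradic, Wager and Zhu (2019) and Bradic, Chernozhukov, Newey and Zhu (2019). The difficult case here is that the correct model is the less sparse one, while the sparse model is wrong.

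Lower bounds of order $s\log d/n$ are due to Cai and Guo (2017), with related bounds in Bradic, Chernozhukov, Newey and Zhu (2019). We use their device of hiding two perturbations on a common random support. Their bounds do not give (1), because membership in $\mathcal P$ imposes the exact balance equations (5) with a sparse $\bar\gamma$. Depending on the regressors, these equations remove the outcome term, shrink it, or leave its order unchanged.

## 3 Methods

### 3.1 A corrected calibrated estimator

Call a bounded function $\omega$ a *representer* if $E\{\omega(Z)\nu(Z)\}=\nu(z_0)$ for every $\nu\in\mathcal B$. One example is $\omega_0(z)=\Phi^\dagger(z_0)^\top M^{-1}\Phi^\dagger(z)$. Under (2), every representer gives $\mu^1(z_0)=E(\omega Y^1)$.

Let $\hat\pi$ be the regularized calibrated PS fit and $\hat m$ a lasso OR fit. Put $\hat\rho=T/\hat\pi-1$. We estimate $E(\omega Y^1)$ by

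$$
\hat\theta=\tilde E\Big[\omega\hat m+\frac{T\omega(Y-\hat m)}{\hat\pi}-\hat\rho\sum_k1_{I_k}\hat\xi_k^\top f_k-\hat D\,T(\hat\xi_0^\top g)(Y-\hat m)\Big], \tag{6}
$$

with all fitted quantities computed from other folds of the data.

The first two terms form the augmented inverse probability weighted estimator. The third removes the first-order effect of estimating $\bar\gamma$. Its direction is linear in $f_k$, so (5) controls it even when the PS model is wrong. The fourth corrects for the remaining imbalance, and $\hat D\in\{0,1\}$ switches it on when such imbalance is detected. Appendix A.2 gives the full definitions.

### 3.2 Doubly robust confidence intervals with fixed regressors

We say that the specification is *closed at $z_0$* if some representer $\omega$ satisfies

$$
\omega\,\mathcal G\subset\mathcal F. \tag{7}
$$

The three propositions of this section follow from Theorems 1 and 2 and their proofs.

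**Proposition 1 (Discrete and continuous $Z$).** *Suppose that Assumptions 1 and 3 of Section 4.2 hold, and that the strata, $F_k$ and $G$ do not depend on $n$.*

*(i) If the specification is closed at $z_0$, then $\mathcal L_n(\mathcal P)\asymp n^{-1/2}+e_\gamma$.*

*(ii) Otherwise, $\mathcal L_n(\mathcal P)\asymp n^{-1/2}+e_\gamma+e_\alpha$. If also $s_\alpha\log d\gtrsim n$, then no estimator is uniformly consistent over $\mathcal P$.*

*(iii) In both cases, $\mathcal L_n(\mathcal P_{\rm PS})\asymp n^{-1/2}+e_\gamma$.*

*(iv) Suppose that $K=1$, $Q$ has connected support, $F_1$ is continuous and $\mathcal F\subset\mathcal G$. Then the specification is closed at $z_0$ if and only if $\mathcal F=\mathcal G$ and $\Phi(z_0)=E\Phi(Z)$.*

The following cases illustrate the criterion.

(a) If $Z$ is discrete and $\mathcal F=\mathcal G=\mathcal B$ is saturated, the specification is closed everywhere.

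(b) If $\Phi$ is continuous and nonconstant on a connected support, the specification $\mathcal F=\mathcal B$, $\mathcal G=\mathcal B\cdot\mathcal B$ is closed nowhere.

(c) If $Z$ is uniform on an interval and $\mathcal F=\mathcal G=\mathcal B=\operatorname{span}(1,z)$, the specification is closed only at $z_0=EZ$. With $s_\gamma=1$, $\log d=O(n^{1/2})$ and a dense OR model, $E(Y^1)$ is estimable at the root-$n$ rate. The slope of $\mu^1$ has no uniformly consistent estimator.

(d) If $\mathcal F\supset\mathcal B\cdot\mathcal G$, the specification is closed for any type of $Z$. This places the extra interactions in the PS model, and sparsity is then required of that larger fit.

Wu et al. also use $f=(1,V^\top,\Phi^\top)^\top$ with $g=f\otimes\Phi^\dagger$. The rate in (ii) holds for this choice too in the setting of (b), as shown in Appendix A.3.

### 3.3 Doubly robust confidence intervals with discretized $Z$

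Let $Z$ have a density on $[0,1]$ bounded away from zero and infinity. Take $K$ intervals of equal length and

$$
F_k=(1,x,\dots,x^{r-1})^\top,\qquad x=Kz-k+1. \tag{8}
$$

The case $r=1$ is the discretized PS model suggested by Wu et al. We ask for validity when either this model is correct or the outcome is linear in $V$ with coefficients that vary smoothly in $z$.

**Proposition 2 (Number of knots).** *Suppose that Assumptions 1 and 3 hold with (8). Let $\Phi$ and $G$ be fixed functions with Lipschitz derivatives of order $r-1$, and let $\mathcal G$ contain $1,z,\dots,z^r$. Then*

$$
\mathcal L_n(\mathcal P)\asymp n^{-1/2}+e_\gamma+K^{-r}e_\alpha .
$$

*Hence doubly robust intervals of length $O(n^{-1/2})$ exist if and only if*

$$
\Big\{\frac{\min(n,s_\alpha\log d)}{n^{1/2}}\Big\}^{1/r}\lesssim K\lesssim\frac{n^{1/2}}{s_\gamma\log d}. \tag{9}
$$

Cubic splines with fixed knots satisfy these conditions for $r\le3$. For $r=1$, the range (9) contains some $K\ge1$ exactly when

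$$
s_\gamma\log d\lesssim n^{1/2}\quad\text{and}\quad s_\gamma s_\alpha(\log d)^2\lesssim n .
$$

The second requirement has the form of the product condition of Chernozhukov et al. (2018), where it is a sufficient condition with two correct models. Here it is necessary for every procedure.

The OR coefficients need not lie in a known finite-dimensional space.

**Proposition 3 (Smooth dense coefficients).** *Let $0<\beta\le r$, and let $\Phi$ be Hölder of order $\beta$. In the definition of $\mathcal P$, drop the condition on $\bar\alpha$. Replace (4) by $m^*(X)=a(Z)^\top V^\dagger$, where $a:[0,1]\to(\mathbb R^{d+1},\|\cdot\|_2)$ has Hölder norm of order $\beta$ at most $C_0$. Under Assumptions 1 and 3, with (8) and $s_\alpha=\infty$,*

$$
\mathcal L_n(\mathcal P)\asymp n^{-1/2}+e_\gamma+K^{-\beta}.
$$

*Some $K$ allowed by Assumption 3 gives root-$n$ length if and only if $s_\gamma\log d\lesssim n^{(\beta-1)/(2\beta)}$. In particular, none does if $\beta\le1$.*

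### 3.4 Inference about $\mu^0(z)$ and $\tau(z)$

Results for $\mu^0(z)=E(Y^0\mid Z=z)$ follow by exchanging the arms. When the conditions are imposed on both arms, the rates also hold for $\tau(z_0)$. For the upper bounds, subtract the two estimators. In all our lower-bound constructions $Y^0=0$, so $\tau=\mu^1$, and the control arm has the same $\bar\gamma$ and a zero OR target.

## 4 Asymptotic properties

### 4.1 Heuristic discussion

Suppose that $m^*(X)=a(Z)^\top V^\dagger$, with each $a_j\in\mathcal G$. Let $b(z)=E(\rho V^\dagger\mid Z=z)$ be the imbalance left after weighting. The bias of the weighted outcome at $z$ is $a(z)^\top b(z)$. Calibration says only that each $b_j$ is orthogonal to $\mathcal F$. The question is whether sums of such products can imitate a member of the structural model.

For example, let $Z$ be uniform on $[-1,1]$ in case (c). The Legendre polynomials $P_2$ and $P_3$ are orthogonal to $\mathcal F$, and

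$$
z\,P_2(z)-\tfrac35P_3(z)=\tfrac25z .
$$

Give one group of covariates an outcome coefficient proportional to $z$ and an imbalance proportional to $P_2$. Give another group a constant coefficient and an imbalance proportional to $-\tfrac35P_3$. All calibration equations then hold at $\bar\gamma=0$, yet the bias is a straight line through the origin. If the groups consist of many weak covariates at unknown positions, this line cannot be distinguished from true effect modification.

This suggests two quantities:

$$
\kappa_-=\sup\Big\{|\nu(z_0)|:\ \nu=\sum_{l=1}^LG_lb_l\in\mathcal B,\ \ b_l\perp\mathcal F,\ \ \|b_l\|_\infty\le1\Big\},
$$

$$
\kappa(\omega)=\max_l\min_{u\in\mathcal F}\|\omega G_l-u\|_\infty .
$$

For any representer, $\nu(z_0)=\sum_lE\{(\omega G_l-u_l)b_l\}$ for all $u_l\in\mathcal F$. Hence $\kappa_-\le L\kappa(\omega)$. In Propositions 1 and 2, a suitable representer makes the two quantities of the same order.

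### 4.2 Theoretical analysis

Fix constants $C_0\ge10$ and $0<c_0<1/2$.

**Assumption 1.** The regressors satisfy the following conditions.

(i) $C_0^{-1}\le KQ(I_k)\le C_0$ for every $k$.

(ii) Each of $F_k$ and $G$ has at most $C_0$ components. These are bounded by one in absolute value, and the first equals one.

(iii) All eigenvalues of $E(F_kF_k^\top\mid Z\in I_k)$ and $E(GG^\top)$ are at least $C_0^{-1}$.

**Assumption 2.** Almost surely, the following conditions hold.

(i) $C_0^{-1}\le\pi^*\le1-C_0^{-1}$ and $|\log w|\le C_0$.

(ii) $E\{(Y^1)^4\mid Z\}\le C_0$.

(iii) For unit vectors $u$, $E\{(u^\top V^\dagger)^2\mid Z\}\ge C_0^{-1}$ and $E\{(u^\top V^\dagger)^4\mid Z\}\le C_0$.

**Assumption 3.** We have $s_\gamma\ge1$ and $s_\alpha\ge L$. Moreover:

(i) $Ks_\gamma^2\log d\le c_*n$, for a sufficiently small constant $c_*$ depending on $C_0$.

(ii) $\max\{n,\min(s_\alpha,n)^2\}\le d^{1-2c_0}$.

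Assumption 3(i) is Assumption 1(iv) of Wu et al., applied within a stratum. It holds for large $n$ whenever $e_\gamma=O(n^{-1/2})$. Assumption 3(ii) leaves room to hide a support, and the upper bound needs only its consequence $d\ge n$.

**Theorem 1 (Lower bound).** *Under Assumptions 1 and 3, there is $c>0$, depending on $(C_0,c_0)$, such that for all large $n$,*

$$
\mathcal L_n(\mathcal P_{\rm PS})\ge c(n^{-1/2}+e_\gamma),\qquad
\mathcal L_n(\mathcal P)\ge c(n^{-1/2}+e_\gamma+\kappa_-e_\alpha).
$$

*Every estimator has an error of at least these orders, with probability at least $3/8$, under some law in the corresponding class. The bound $c\kappa_-e_\alpha$ already holds on the subclass where the OR model is correct and $\bar\gamma=0$.*

When $K=1$ and $(s_\gamma+s_\alpha)(\log d/n)^{1/2}$ is small, the laws in the proof have bounded linear predictors and sub-Gaussian residuals. They then satisfy Assumptions 1 and 2 of Wu et al., so the necessary sparsity condition does not come from weakening their assumptions.

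**Theorem 2 (Upper bound).** *Suppose that Assumptions 1 and 3 hold. For any given $\omega$ with $|\omega|\le1$ and any $\epsilon>0$, the estimator (6) can be tuned so that, for large $n$ and every $P\in\mathcal P$,*

$$
P\big[\,|\hat\theta-E(\omega Y^1)|\le C\{n^{-1/2}+e_\gamma+\kappa(\omega)e_\alpha\}\big]\ge1-\epsilon .
$$

*The constant $C$ depends only on $(C_0,\epsilon)$. On $\mathcal P_{\rm PS}$ the last term can be omitted.*

For a given $\omega$, the proof uses neither model (2) nor knowledge of $Q$. If $Q$ is unknown, apply Theorem 2 to each component of $\Phi^\dagger$ and replace $M$ by its sample version, at an extra cost of $O_p(n^{-1/2})$. This attains the stated rates in cases (a) and (d), in Proposition 1(ii) and (iii), and in Propositions 2 and 3.

## 5 Discussion

In the models considered here, a sparse but misspecified PS fit replaces outcome sparsity exactly when (7) holds. Discretization approaches (7) at the rate $K^{-r}$, while the cost of fitting the PS model grows linearly in $K$.

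Three limitations should be noted. First, the class $\mathcal P$ depends on $K$, because sparsity is assumed of the $K$-stratum fit. Thus (9) says for which $K$ that assumption supports root-$n$ inference. Second, our intervals use the bounds $(C_0,s_\gamma,s_\alpha)$ and are optimal in order only. We do not establish Wald intervals or efficiency. Third, the structural basis is fixed and the OR link is linear. Growing structural bases and nonlinear links are not covered.

## Appendix

Throughout, $c$ and $C$ are positive constants that may change from line to line.

### A.1 Proof of Theorem 1

We begin with three tools.

**Testing.** Let $P_0$ and $\{P_S\}$ belong to a class. Suppose that all $P_S$ have the same target value, at distance $\Delta$ from that of $P_0$. Put $\Lambda_S=dP_S/dP_0$ for one observation, and draw $S,S'$ independently from a prior. Suppose that

$$
E_{S,S'}\{E_0(\Lambda_S\Lambda_{S'})\}^n\le5/4. \tag{10}
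$$

Then the mixture of the $P_S^n$ is within total variation $1/4$ of $P_0^n$. Under $P_0$, a valid interval contains both target values with probability at least $0.65$, so its expected length is at least $0.65\Delta$. Also, any estimator errs by at least $\Delta/2$ with probability at least $3/8$ under one of the laws.

**Random supports.** To draw a support of size $t$, fix $t$ disjoint blocks of $\lfloor d/t\rfloor$ coordinates and choose one coordinate uniformly from each. If $J$ is the total overlap of $k$ independent pairs of such supports, then $J$ is binomial with parameters $(kt,1/\lfloor d/t\rfloor)$. Hence

$$
E\,d^{c_0J}\le\exp(2kt^2d^{c_0-1})\to1\qquad\text{if }kt^2\le d^{1-2c_0}. \tag{11}
$$

**A covariance bound.** Let $V$ be uniform on $\{-1,1\}^d$, let $h_S=\delta\sum_{j\in S}V_j$, and let $|S|=|S'|$. If $\psi$ is odd and $A$-Lipschitz, then

$$
0\le E\{\psi(h_S)\psi(h_{S'})\}\le A^2\delta^2|S\cap S'|. \tag{12}
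$$

Indeed, the two factors are independent given $W=h_{S\cap S'}$. Their common conditional mean is an odd $A$-Lipschitz function of $W$, so it is bounded by $A|W|$.

It suffices to prove each term of the lower bound separately. In every construction $Z\sim Q$ and $Y^0=0$. The constant $c_1\le1/4$ is chosen small in terms of $(C_0,c_0)$.

**The term $\kappa_-e_\alpha$.** Take $b_1,\dots,b_L$ and $\nu$ as in the definition of $\kappa_-$. Set

$$
s=\lfloor\min(s_\alpha,n/\log d)/L\rfloor\ge1,\qquad\delta^2=c_1\log d/n .
$$

Then $Ls\delta^2\le c_1$ and $s\delta^2\ge ce_\alpha$. Draw a support $S$ of size $Ls$. Split it into $S_1,\dots,S_L$ by assigning a fixed set of $s$ blocks to each $l$. Define

$$
h_l=\delta\sum_{j\in S_l}V_j,\qquad H_S=\frac1{2L}\sum_lb_l(Z)\tanh h_l,\qquad m_S=\sum_lG_l(Z)h_l .
$$

Under $P_S$, generate the data as follows.

- $T$ is a fair coin, independent of $Z$.
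- Given $Z$ and $T=1$, $V$ is uniform on $\{-1,1\}^d$.
- Given $Z$ and $T=0$, $V$ has density $1+H_S$ relative to the uniform law.
- $Y^1=m_S+\varepsilon$, with independent standard normal $\varepsilon$.

Since $|H_S|\le1/2$, we have $\pi^*=1/(2+H_S)\in[2/5,2/3]$. The density of $V$ given $Z$ lies in $[3/4,5/4]$, which gives the moment bounds of Assumption 2. The OR model is correct, with at most $s_\alpha$ nonzero coefficients.

Write $E_u$ for expectation over uniform $V$, and put $V_0=1$. For $\phi\in\mathcal F$ and $0\le j\le d$,

$$
E\{(2T-1)V_j\phi(Z)\}=-\frac1{4L}\sum_lE(b_l\phi)\,E_u(V_j\tanh h_l)=0 .
$$

Thus $\bar\gamma=0$. Because the sets $S_l$ are disjoint,

$$
\mu^1(z)=\tfrac12E_u(H_Sm_S)=\frac{\nu(z)}{4L}\,E_u(h_1\tanh h_1).
$$

So (2) holds and $P_S\in\mathcal P$. From $x\tanh x\ge x^2-x^4/3$ and $E_uh_1^4\le3(s\delta^2)^2$, we get $|\mu^1(z_0)|\ge c|\nu(z_0)|e_\alpha$.

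Under $P_0$, let $Z$, the fair coin $T$ and uniform $V$ be independent. Let $Y^1=m_S(Z,V')+\varepsilon$, where $V'$ is an unobserved independent copy of $V$. This law does not depend on $S$. Both models are correct with zero coefficients, so $P_0\in\mathcal P$ and its target is zero.

It remains to verify (10). Put $J=|S\cap S'|$ and $v=\delta^2J\le1/4$. By (12),

$$
E_0(\Lambda_S\Lambda_{S'}\mid Z,T=0)=1+E_u(H_SH_{S'})\le1+v .
$$

For the treated arm, fix $Z$ and write $m_S=W+W'$ and $m_{S'}=W+W''$, where $W$ collects the common coordinates. The three variables are independent, and $W'$ and $W''$ have the same law. Let $\varphi$ be the standard normal density and $q(y)=E\varphi(y-W)$. Then

$$
E_0(\Lambda_S\Lambda_{S'}\mid Z,T=1)
=\int\frac{E_W[\{E_{W'}\varphi(y-W-W')\}^2]}{E_{W'}q(y-W')}\,dy
\le\int\frac{E_W\{\varphi(y-W)^2\}}{q(y)}\,dy .
$$

The inequality is Cauchy–Schwarz in $W'$, followed by a shift of $y$.

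Jensen's inequality gives $q(y)\ge\varphi(y)e^{-v/2}$. Since $W$ is sub-Gaussian with variance proxy $v$, the last integral is at most

$$
e^{v/2}Ee^{W^2}\le e^{v/2}(1-2v)^{-1/2}\le e^{3v}.
$$

Therefore $\{E_0(\Lambda_S\Lambda_{S'})\}^n\le d^{3c_1J}$. Now (11), with $k=1$ and $t=Ls$, gives (10). Taking the supremum over $\nu$ proves the bound.

**The term $e_\gamma$.** Let $V=UV'$, where $U$ is a fair coin in $\{0,1\}$, $V'$ is uniform on $\{-1,1\}^d$, and $Z,U,V'$ are independent. Note that $U=|V_1|$ is a function of $X$. Draw independent supports $S_1,\dots,S_K$ of size $s_\gamma$. On $I_k$ put

$$
h=\delta\sum_{j\in S_k}V_j,\qquad t=\tanh h,\qquad\delta^2=c_1K\log d/n .
$$

Assumption 3(i) gives $|h|\le1$. Let $\eta=E\{(1-t^2)/(1+t^2)\mid U=1\}$, which depends on neither the stratum nor the supports. Let $Y^1\in\{-1,1\}$, and specify the laws as follows.

| | $\pi^*$ | $m^*$ when $U=1$ | $m^*$ when $U=0$ |
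|---|---|---|---|
| $P_0$ | $1/2$ | $1/2$ | $-\eta/2$ |
| $P_S$ | $(1+t)/2$ | $(1+t)/\{2(1+t^2)\}$ | $-\eta/2$ |

Assumption 2 holds for these laws. The PS model is correct, with log odds $0$ and $2h$ respectively. Under $P_0$, $\mu^1\equiv(1-\eta)/4$, and by symmetry $\bar\alpha$ consists of this intercept alone.

Under $P_S$, the function $(1-\pi^*)m^*$ equals $(1-t^2)/\{4(1+t^2)\}$ when $U=1$ and $-\eta/4$ when $U=0$. It is even in $V$ and has mean zero given $Z$. Hence $E(TwYg)=E\{(1-\pi^*)m^*g\}=0$, so $\bar\alpha=0$.

Since $E\{(1+t^2)^{-1}\mid U=1\}=(1+\eta)/2$, we have $\mu^1\equiv(1-\eta)/8$ under $P_S$. All the laws therefore lie in $\mathcal P_{\rm PS}$, and

$$
\Delta=(1-\eta)/8\ge E(t^2\mid U=1)/8\ge s_\gamma\delta^2/16=c_1e_\gamma/16 .
$$

When $U=0$, $\Lambda_S=1$. When $U=1$,

$$
\Lambda_S-1=\begin{cases}-\tanh h,&T=0,\\[2pt] \{\tanh h+(Y/2)\tanh 2h\}/(1+Y/2),&T=1.\end{cases}
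$$

Each expression is odd and $4$-Lipschitz in $h$. Under $P_0$, $V'$ is independent of $(Z,U,T,Y)$. With $J=\sum_k|S_k\cap S_k'|$, inequality (12) gives

$$
E_0(\Lambda_S\Lambda_{S'})\le1+16C_0\delta^2J/K .
$$

The $n$th power is at most $d^{16C_0c_1J}$. Since $Ks_\gamma^2\le n$, (11) gives (10).

**The term $n^{-1/2}$.** Let $Z$, uniform $V$, a fair coin $T$ and $Y^1\sim N(\theta,1)$ be independent. Compare $\theta=0$ with $\theta=(5n)^{-1/2}$. The left side of (10) is $e^{1/5}<5/4$. ∎

### A.2 Proof of Theorem 2

We need linear correction directions that are accurate in the population. Under misspecification, such directions are usually obtained from a sparse inverse Hessian, as in Liang and Tan (2025). We use instead the $p$-norm least mean squares recursion and its potential argument (Gentile, 2003; Kivinen, Warmuth and Hassibi, 2006). Sequentially constructed debiasing weights also appear in Deshpande et al. (2018).

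For $p\ge3$, let $\ell=2\log p$ and $\Psi(v)=\|v\|_\ell^2/2$ on $\mathbb R^p$. The function $\Psi$ is $(\ell-1)$-smooth in $\|\cdot\|_\ell$ (Dümbgen et al., 2010), and $\|u\|_\ell^2\le3\|u\|_\infty^2$. Thus

$$
\Psi(v+u)\le\Psi(v)+\nabla\Psi(v)^\top u+\tfrac32\ell\|u\|_\infty^2. \tag{13}
$$

In particular, martingale differences $M_i$ satisfy

$$
E\Big\|\sum_iM_i\Big\|_\infty^2\le3\ell\sum_iE\|M_i\|_\infty^2. \tag{14}
$$

**Lemma 1.** *Let $(x_i,y_i)$, $i\le N$, be independent copies of $(x,y)\in\mathbb R^p\times\mathbb R^p$, and let $\Sigma=E(xx^\top)$. Suppose that $\|x\|_\infty\le A$ for a known $A\ge1$, that $E\|y\|_\infty^2\le\sigma^2$, and that $|u^\top Ey|\le\sigma(u^\top\Sigma u)^{1/2}$ for all $u$. Then there is a statistic $\hat\xi$ with*

$$
E(\hat\xi^\top\Sigma\hat\xi)\le3\sigma^2,\qquad E\|Ey-\Sigma\hat\xi\|_\infty^2\le CA^2\sigma^2\log p/N .
$$

*Proof.* Start with $S_0=0$ and define

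$$
\xi_i=\frac{\nabla\Psi(S_{i-1})}{12\ell A^2},\qquad U_i=y_i-x_ix_i^\top\xi_i,\qquad S_i=S_{i-1}+U_i,\qquad\hat\xi=\frac1N\sum_i\xi_i .
$$

Let $v_i=\xi_i^\top\Sigma\xi_i$, and let $E_{i-1}$ denote conditioning on the first $i-1$ pairs. Then $E_{i-1}\|U_i\|_\infty^2\le2\sigma^2+2A^2v_i$. By (13),

$$
E_{i-1}\Psi(S_i)-\Psi(S_{i-1})\le12\ell A^2(\sigma v_i^{1/2}-v_i)+3\ell(\sigma^2+A^2v_i)\le3\ell A^2(3\sigma^2-v_i).
$$

Summing gives $\sum_iEv_i\le3N\sigma^2$ and $E\|S_N\|_\infty^2\le18\ell A^2N\sigma^2$. The first claim follows by convexity. For the second, write

$$
N(Ey-\Sigma\hat\xi)=S_N-\sum_i(U_i-E_{i-1}U_i)
$$

and apply (14). ∎

We now prove the theorem. Write $\kappa=\kappa(\omega)\le1$, $\lambda=(\log d/n)^{1/2}$ and $E_k=E(\cdot\mid Z\in I_k)$. Conditioning on $Z$ in Assumption 2 and using Assumption 1 gives

$$
E_k\{T(u^\top f_k)^2\}\ge c\|u\|_2^2,\qquad E\{(u^\top f_k)^4\mid Z\}\le C\|u\|_2^4. \tag{15}
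$$

The same bounds hold for $g$, with $E$ in place of $E_k$.

Split the sample into five folds of size $n'=\lfloor n/5\rfloor$. Step $j$ uses fold $j$ and is conditional on the earlier folds. Each discarded event has probability at most a small fixed fraction of $\epsilon$, after enlarging constants.

Let $N=\lfloor n'/(2C_0K)\rfloor$. By the Chernoff bound and Assumption 3, every stratum has at least $N$ observations in each of folds 1 and 3, with probability tending to one. We condition on the stratum labels in these two folds and use the first $N$ observations of each stratum.

**Step 1: the PS fit.** Let $\lambda_K=(\log d/N)^{1/2}$, so that $s_\gamma\lambda_K^2\asymp e_\gamma$. In stratum $k$, let $\hat\gamma_k$ minimize

$$
\tilde E\{Te^{-\gamma^\top f_k}+(1-T)\gamma^\top f_k\}
$$

plus a lasso penalty of level $C\lambda_K$ on the coefficients other than the intercept. Put $\Delta_k=\hat\gamma_k-\bar\gamma_k$.

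We use the following result of Tan (2020a), restated in Theorem 1 of Wu et al. (2021). Suppose that the regressors are bounded, $\bar\gamma_k^\top f_k$ is bounded below, $E_k(Twf_kf_k^\top)$ satisfies a compatibility condition, and $s_\gamma\lambda_K$ is sufficiently small. Then, whether or not the model is correct, with probability at least $1-Cd^{-2}$,

$$
\|\Delta_k\|_1\le Cs_\gamma\lambda_K,\qquad\Delta_k^\top\tilde E(Twf_kf_k^\top)\Delta_k\le Cs_\gamma\lambda_K^2 .
$$

Here compatibility follows from (15). By Hoeffding's inequality, the sample matrix is entrywise within $C\lambda_K$ of its mean, with probability at least $1-Cd^{-2}$. Hence $\|\Delta_k\|_2^2\le C(s_\gamma\lambda_K^2+s_\gamma^2\lambda_K^3)$. A union bound over the $K\le d$ strata and Assumption 3(i) give

$$
\|\Delta_k\|_1\le Cs_\gamma\lambda_K\le1,\qquad\|\Delta_k\|_2^2\le Ce_\gamma\qquad\text{for all }k. \tag{16}
$$

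Thus $\hat w=e^{-\hat\gamma_k^\top f_k}$ is bounded above and away from zero, and $E(\hat\rho-\rho)^2\le Ce_\gamma$.

**Step 2: the OR fit.** If the OR model is correct, (15) and Assumption 2(ii) give $\|\bar\alpha\|_2\le C_1$. Let $c_2<1$ be a small constant. If $s_\alpha\lambda^2>c_2$, which we call the dense case, set $\hat\alpha=0$.

Otherwise let $\hat\alpha$ minimize $\tilde E\{T(Y-\alpha^\top g)^2\}/2+A\lambda\|\alpha\|_1$, with $A$ large. If the OR model is correct, (14) and Markov's inequality give $\|\tilde E\{T(Y-m^*)g\}\|_\infty\le A\lambda/2$.

We verify a restricted eigenvalue bound by truncation, in the manner of Koltchinskii and Mendelson (2015). Let $\psi(x)=\min(x^2,H)\ge x^2-x^4/H$. For a large constant $H$, (15) gives $E\psi(Tu^\top g)\ge c$ for all unit $u$. Symmetrization and contraction give

$$
E\sup_{\|u\|_1\le4\sqrt{s_\alpha}}|(\tilde E-E)\psi(Tu^\top g)|\le Cs_\alpha^{1/2}\lambda\le Cc_2^{1/2}.
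$$

For small $c_2$, we thus have $\tilde E\{T(u^\top g)^2\}\ge c\|u\|_2^2$ whenever $\|u\|_1\le4s_\alpha^{1/2}\|u\|_2$.

Under a correct OR model, the basic lasso inequality places $u=\bar\alpha-\hat\alpha$ in this cone and gives $\tilde E\{T(u^\top g)^2\}\le3A\lambda s_\alpha^{1/2}\|u\|_2$. Consequently,

$$
\bar\alpha-\hat\alpha\in\mathcal U=\{u:\ \|u\|_2\le C_2e_\alpha^{1/2},\ \|u\|_1\le C_2e_\alpha/\lambda\}. \tag{17}
$$

Reset $\hat\alpha$ to zero if $\|\hat\alpha\|_2>C_1+C_2$, which does not happen on this event. Put $\hat m=\hat\alpha^\top g$ and $R=\omega(Y^1-\hat m)$. Whichever model is correct, $E\{(Y^1-\hat m)^4\mid Z\}\le C$.

**Step 3: the first correction.** In stratum $k$, apply Lemma 1 to $x=(T\hat w)^{1/2}f_k$ and $y=T\hat wRf_k$, with $\sigma=C$. Call the output $\hat\xi_k$, and let $\hat q=\sum_k1_{I_k}\hat\xi_k^\top f_k$. By (5), $E(\rho\hat q)=0$. The first three terms of (6) therefore have mean

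$$
E(\omega Y^1)+\mathcal E+E\{(\hat\rho-\rho)(R-\hat q)\},\qquad\mathcal E=E\{\rho\,\omega(m^*-\hat m)\}. \tag{18}
$$

On $I_k$, (16) gives $\hat\rho-\rho=-T\hat w[\Delta_k^\top f_k+O\{(\Delta_k^\top f_k)^2\}]$. By (15),

$$
|E_k\{(\hat\rho-\rho)(R-\hat q)\}|\le\|\Delta_k\|_1\,\|E_k\{T\hat w(R-\hat q)f_k\}\|_\infty+C\|\Delta_k\|_2^2\,\{E_k(R-\hat q)^2\}^{1/2}.
$$

By Lemma 1 and (16), the expectation of the right side over fold 3 is at most $Ce_\gamma$. Average over $k$ with weights $Q(I_k)$ and apply Markov's inequality. The last term of the mean in (18) is then at most $Ce_\gamma$ in absolute value, and $E\hat q^2\le C$.

**Step 4: the second correction.** Choose $u_l\in\mathcal F$ with $\|\omega G_l-u_l\|_\infty\le\kappa$, and let $g^\circ=V^\dagger\otimes(\omega G_l-u_l)_{l\le L}$. Then $\|g^\circ\|_\infty\le\kappa$ and $E(v^\top g^\circ)^2\le C\kappa^2\|v\|_2^2$ for all $v$. By (5),

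$$
\zeta:=E(\rho g^\circ)=E(\rho\,\omega g).
$$

If the PS model is correct, then $\zeta=0$ and $\mathcal E=0$. If the OR model is correct, then $\mathcal E=\zeta^\top(\bar\alpha-\hat\alpha)$. In the dense case set $\hat D=0$. Then $|\mathcal E|\le C\kappa\le C\kappa e_\alpha/c_2$.

In the remaining case, let $\zeta'=E(\hat\rho g^\circ)$, $\hat\zeta=\tilde E(\hat\rho g^\circ)$ and $\Sigma=E(Tgg^\top)$. Apply Lemma 1 to $x=Tg$ and $y=\hat\rho g^\circ$, with $\sigma=C\kappa$, and call the output $\hat\xi_0$. Lemma 1, (14) and (15) give

$$
\|\hat\zeta-\zeta'\|_\infty+\|\Sigma\hat\xi_0-\zeta'\|_\infty\le C\kappa\lambda,\qquad\|\hat\xi_0\|_2\le C\kappa .
$$

By Cauchy–Schwarz, $|v^\top(\zeta'-\zeta)|\le C\kappa e_\gamma^{1/2}\|v\|_2$. Writing $|v|_{\mathcal U}=\sup_{u\in\mathcal U}|u^\top v|$, we obtain

$$
\max\big(|\hat\zeta-\zeta|_{\mathcal U},\ |\Sigma\hat\xi_0-\zeta|_{\mathcal U}\big)\le t_n:=C_3\kappa\{(e_\gamma e_\alpha)^{1/2}+e_\alpha\}\le C(e_\gamma+\kappa e_\alpha).
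$$

Set $\hat D=1\{|\hat\zeta|_{\mathcal U}>t_n\}$. There are three cases.

- If the PS model is correct, then $\hat D=0$ and $\mathcal E=0$.
- If the OR model is correct and $\hat D=0$, then (17) gives $|\mathcal E|\le|\zeta|_{\mathcal U}\le2t_n$.
- If the OR model is correct and $\hat D=1$, the last term of (6) subtracts $\hat\xi_0^\top\Sigma(\bar\alpha-\hat\alpha)$ from the mean. This differs from $\mathcal E$ by at most $t_n$.

**Step 5: evaluation.** Compute (6) on the last fold. Its conditional bias is at most $C(e_\gamma+\kappa e_\alpha)$, and at most $Ce_\gamma$ if the PS model is correct. By (15) and the bounds on $Y^1-\hat m$, $\hat q$ and $\hat\xi_0$, the summand has second moment at most $C$. Chebyshev's inequality completes the proof. ∎

### A.3 Proofs of the propositions

Theorem 2 with $\epsilon=0.05$, applied to a rescaled representer, gives a valid interval of fixed length. It remains to evaluate $\kappa_-$ and $\kappa(\omega)$. Define

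$$
\mathcal M=\{u\in\mathcal F:\ u\,\mathcal G\subset\mathcal F\}.
$$

Since $G_1=1$, the specification is closed exactly when $\mathcal M$ contains a representer.

**Lemma 2.** *If $\nu$ is bounded and $\nu\perp\mathcal M$, then $\nu=\sum_lG_lb_l$ for some bounded $b_l\perp\mathcal F$.*

*Proof.* Let $\Pi$ be the projection onto the orthogonal complement of $\mathcal F$. On $\mathcal F$, the positive semidefinite form

$$
A(u,u')=\sum_{l\ge2}E\{\Pi(G_lu)\,\Pi(G_lu')\}
$$

has null space $\mathcal M$. The functional $u\mapsto E(\nu u)$ vanishes on $\mathcal M$, so it equals $A(u_*,\cdot)$ for some $u_*\in\mathcal F$.

Set $b_l=\Pi(G_lu_*)$ for $l\ge2$, and $b_1=\nu-\sum_{l\ge2}G_lb_l$. These functions are bounded. For $u\in\mathcal F$, we have $E(b_1u)=E(\nu u)-A(u_*,u)=0$. ∎

**Proof of Proposition 1.** If the specification is closed, some representer has $\kappa(\omega)=0$, and (i) follows. Part (iii) is immediate from the two theorems.

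If it is not closed, then $\Phi^\dagger(z_0)$ lies outside the subspace $\{E(u\Phi^\dagger):u\in\mathcal M\}$. Hence some $\nu\in\mathcal B$ satisfies $\nu\perp\mathcal M$ and $\nu(z_0)\ne0$. Lemma 2 and rescaling show that $\kappa_-$ is a positive constant. As $\kappa(\omega_0)$ is finite, (ii) follows.

For (iv), $\mathcal F\subset\mathcal G$ implies that $\mathcal M$ is closed under multiplication, because $uu'\mathcal G\subset u\mathcal F\subset u\mathcal G\subset\mathcal F$ for $u,u'\in\mathcal M$. Since $\mathcal M$ is finite-dimensional, each $u\in\mathcal M$ satisfies a nontrivial polynomial equation and takes finitely many values. By continuity and connectedness, $u$ is constant.

A constant representer must equal one. The function one is a representer exactly when $\Phi(z_0)=E\Phi(Z)$, and it belongs to $\mathcal M$ exactly when $\mathcal G\subset\mathcal F$. ∎

In case (b), $\mathcal F=\mathcal G$ would give $\mathcal B\subset\mathcal M$, which is impossible because $\Phi$ is nonconstant.

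The other specification of Wu et al. has $\mathcal F=\operatorname{span}(1)$ and $\mathcal G=\mathcal B$, so it is not closed. It also appends finitely many functions of $Z$ alone to $f$ and $g$, and we remove any linear dependencies among them. These extra regressors do not change the target values in Appendix A.1, because both residuals in (5) there have mean zero given $Z$. Appendix A.2 applies with $g^\circ=\omega g$ and $\kappa=1$, because (15) still holds. This gives the rate in (ii).

**Proof of Proposition 2.** Taylor approximation of $\omega_0G_l$ on each interval gives $\kappa(\omega_0)\le CK^{-r}$.

For the reverse bound, apply Lemma 2 within $I_k$, using the polynomials in $x$ of degree below $r$ and the multipliers $1,x,\dots,x^r$. Here $\mathcal M=\{0\}$, so

$$
1=\sum_{j=0}^rx^jb_{kj}(x),\qquad E_k(b_{kj}F_k)=0 .
$$

The $b_{kj}$ are bounded uniformly in $k$ and $K$. Indeed, $A(u,u)$ is a sum of squared $L_2$ distances to a fixed space, and the conditional density of $x$ is uniformly bounded above and below. Thus $A$ is uniformly positive definite, and $u_*$ and the projections in Lemma 2 are uniformly bounded.

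Now $K^{-r}x^j=K^{j-r}\{z-(k-1)/K\}^j$ is a linear combination of $G_1,\dots,G_L$ with uniformly bounded coefficients. Multiply the displayed identity by $K^{-r}$ and collect terms on each interval. This gives $K^{-r}=\sum_lG_lb_l$, with $b_l\perp\mathcal F$ and $\|b_l\|_\infty\le C$. Since constants belong to $\mathcal B$, we have $\kappa_-\ge cK^{-r}$.

Theorems 1 and 2 give the rate. Requiring each term to be $O(n^{-1/2})$ gives (9). ∎

**Proof of Proposition 3.** For the upper bound, use (6) with $\omega=\omega_0$, $\hat m=0$ and $\hat D=0$. Steps 1, 3 and 5 are unchanged, and $\mathcal E=0$ if the PS model is correct.

Otherwise, let $u(z)$ be the piecewise Taylor polynomial of $\omega_0(z)a(z)$ of degree $\lceil\beta\rceil-1$. Its components lie in $\mathcal F$, and $\sup_z\|\omega_0a-u\|_2\le CK^{-\beta}$. By (5) and Assumption 2,

$$
|\mathcal E|=|E\{\rho\,(\omega_0a-u)^\top V^\dagger\}|\le CK^{-\beta}.
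$$

For the lower bound, the constructions for $n^{-1/2}$ and $e_\gamma$ have a correct PS model and remain in the class. Apply Lemma 2 on each interval with the multipliers $1$ and $\cos2\pi x=\cos2\pi Kz$. Again $\mathcal M=\{0\}$. As above, we obtain uniformly bounded $b_1,b_2\perp\mathcal F$ with $b_1+b_2\cos2\pi Kz=1$.

Use the first construction of Appendix A.1 with $G_1=K^{-\beta}$, $G_2=K^{-\beta}\cos2\pi Kz$ and $s_\alpha=\infty$. Its calculations require only $|G_l|\le1$. Both functions have Hölder norms of order $\beta$ bounded uniformly in $K$. The coefficient function of $m_S$ therefore has Hölder norm at most $C(s\delta^2)^{1/2}\le C_0$ for small $c_1$. After rescaling the $b_l$, we have $\nu\equiv cK^{-\beta}$, which gives the term $K^{-\beta}$.

Finally, the rate is $O(n^{-1/2})$ exactly when $n^{1/(2\beta)}\lesssim K\lesssim n^{1/2}/(s_\gamma\log d)$. Any such $K$ satisfies Assumption 3(i) for large $n$. ∎
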